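# Linear Programs Approximate Semidefinite Programs, on Average, within the Fourth Root of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a semidefinite program (SDP) by a linear or second order cone program trades accuracy for simplicity. For a feasible set of dimension $m$, general-purpose constructions lose a factor of about $\sqrt m$. We show that every compact feasible set with a semidefinite description of polynomial size, auxiliary variables allowed, is approximated on average by a linear program of polynomial size within $O(m^{1/4+\zeta})$, for any fixed $\zeta>0$. The guarantee covers the optimal value under Gaussian costs for relaxations, the step length in Gaussian directions for restrictions, and the volume radius for both. The exponent $1/4$ is optimal. We also give a guarantee in every direction: the set of two-sided feasible steps of an SDP of order $N$ is approximated by a small second order cone program within $\sqrt2\,(mN)^{1/6}$. For $m=O(N)$ this lowers the known factor from $N^{1/2}$ to $N^{1/3}$.

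## 1. Introduction

A semidefinite program (SDP) optimizes a linear cost over a set

$$K=\{\pi(X):\ \operatorname{Tr}(A_iX)=b_i,\ i=1,\dots,M,\ \ X\in\mathcal S_N^+\}\subset\mathbb R^m, \tag{1.1}$$

where $\mathcal S_N^+$ is the cone of $N\times N$ positive semidefinite (PSD) matrices and $\pi$ is affine. We call (1.1) a *lift of order $N$*. The definition includes primal and dual feasible sets and every level of the sum-of-squares hierarchy.

The cost of solving SDPs has motivated replacing $K$ by the feasible set of a linear program (LP) or second order cone program (SOCP). Ahmadi, Hall and Majumdar [1, 2] use diagonally dominant (DD) and scaled diagonally dominant (SDD) matrices for this purpose. Roig-Solvas and Sznaier [18] showed that a sequence of such replacements, interleaved with centering steps, reaches the optimum. Their analysis uses a ball contained in each replacement, and this ball can be $\sqrt N$ times smaller than the set of two-sided feasible steps.

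This raises the question of how much of the loss is inherent. How well can one small LP or SOCP, tailored to the constraints but not to the cost, imitate a given SDP? Song and Parrilo [19] proved lower bounds for approximating the PSD cone itself and noted that the problem data might allow better approximations. To our knowledge, the only general upper bounds were of ellipsoidal quality.

This paper determines the exponent for average-case approximation. Suppose that $N=m^{O(1)}$, and fix $\zeta>0$.

- Every compact set (1.1) lies in a polytope with polynomially many vertices whose Gaussian width is larger by a factor $O(m^{1/4+\zeta})$ (Theorem 4.5).
- If the set has interior, it contains a polytope with polynomially many facets whose volume radius is smaller by a factor $O(m^{1/4+\zeta})$ (Theorem 4.6).
- Neither exponent can be lowered (Proposition 5.1).

Thus the known gap between LPs and the PSD cone is essentially the largest that any polynomial-size SDP can exhibit. For the set of two-sided feasible steps we also prove a worst-case factor $\sqrt2\,(mN)^{1/6}$ (Theorem 4.8), whose optimality we leave open.

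Section 2 reviews earlier results and the tools we need. Section 3 describes two constructions and Section 4 proves their guarantees. Examples, limitations and open problems occupy Sections 5–7, and the longer proofs are in the appendices.

## 2. Previous Work

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\|\cdot\|$ for the spectral norm, and $g$ for a standard Gaussian vector in $\mathbb R^m$. The symbol $\lesssim$ hides absolute constants.

### 2.1. DD, SDD and ellipsoidal restrictions

Let $X_0=U^TU$ be strictly feasible. In the basis $U$, the directions allowed by the equality constraints form a space $V$ of symmetric matrices. The two-sided feasible steps are

$$K_V=\{\Delta\in V:\ I\pm\Delta\succeq0\}=\{\Delta\in V:\ \|\Delta\|\le1\},\qquad m=\dim V. \tag{2.1}$$

It is shown in [18] that $I+\Delta$ is SDD whenever $\|\Delta\|_F\le1$. Hence the SDD restriction contains $K_V/\sqrt N$. Kirschner and de Klerk [11] extend the algorithm of [18] to larger factor width.

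John's ellipsoid approximates $K_V$ within $\sqrt m$, and Song and Zhang [20] build a barrier on ellipsoids of essentially this quality. For general symmetric bodies, polytopes of polynomial size gain only logarithmic factors over this bound [5].

### 2.2. Measures of approximation and known limits

Let $h_K$ be the support function of $K$, $\|\cdot\|_K$ its gauge and $K^\circ$ its polar. Define

$$w(K)=\mathbb E\,h_K(g),\qquad \ell(K)=\mathbb E\|g\|_K=w(K^\circ),\qquad \operatorname{vrad}K=(\operatorname{vol}K/\operatorname{vol}\mathbb B)^{1/m}.$$

The *Gaussian width* $w(K)$ is the expected optimal value under a random cost. The quantity $\ell(K)$ is the expected reciprocal of the longest feasible step from $0$ in a random direction. Ratios of $w$ and of $\ell$ are the average and dual-average measures of [19].

Braun et al. [7] showed that some spectrahedra have no accurate small LP approximation. Fawzi [9] and Song and Parrilo [19] studied the unit-trace PSD matrices, for which $m\approx N^2/2$. By [19, Theorems 2 and 3], a relaxation of this set with an LP or SOCP lift of quasi-polynomial size loses $m^{1/2}$ in the worst case and $m^{1/4}$ in Gaussian width, up to polylogarithmic factors.

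### 2.3. Tools from convex geometry

We use the following classical facts [3, 17]. Put $\kappa_m=\mathbb E|g|\ge\sqrt{m/2}$.

- **(G1)** If $L$ is compact and convex with $0\in L$, then $(\mathbb E\,h_L(g)^4)^{1/4}\lesssim w(L)$. Indeed, $L\subset\sqrt{2\pi}\,w(L)\mathbb B$, and Gaussian concentration applies.
- **(G2)** If $L$ is a convex body with $0$ in its interior, then $\kappa_m/\ell(L)\le\operatorname{vrad}L\le w(L)/\kappa_m$ (Jensen, Urysohn).
- **(G3)** A convex body satisfies $\operatorname{vrad}(L-L)\le4\operatorname{vrad}L$ (Rogers–Shephard). It has a point $x$ with $\operatorname{vrad}\big((L-x)\cap(x-L)\big)\ge\frac12\operatorname{vrad}L$ (Stein).
- **(G4)** A symmetric convex body has an invertible linear image $L$ with $w(L)\ell(L)\lesssim m\log2m$ (Figiel–Tomczak-Jaegermann, Pisier).
- **(G5)** If $L$ is a symmetric convex body, $a:\mathbb R^m\to L$ is measurable and $A=\mathbb E[a(g)g^T]$, then $\mathbb E\|Ag\|_L\lesssim\log2m$ (Pisier's $K$-convexity bound).

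### 2.4. Hermite expansions and low-degree factorizations

For a matrix-valued function $F$, let $\|F\|_q=(\mathbb E\|F(g)\|_F^q)^{1/q}$. Let $H_\alpha$ be the orthonormal Hermite polynomials and $F_k$ the component of $F$ of degree $k$. The noise operator

$$T_\tau F(y)=\mathbb E\,F\big(\tau y+\sqrt{1-\tau^2}\,g\big),\qquad 0\le\tau\le1,$$

multiplies $F_k$ by $\tau^k$, contracts every $\|\cdot\|_q$, and preserves the PSD order. We use the standard relations [15]

$$\sum_i\|\partial_iF\|_2^2=\sum_kk\|F_k\|_2^2,\qquad \|F_k\|_4\le3^{k/2}\|F_k\|_2 . \tag{2.2}$$

Both extend to functions with values in a Hilbert space, the second by Minkowski's inequality.

The idea of converting a PSD factorization into a low-degree sum of squares is due to Lee, Raghavendra and Steurer [14]. Much stronger SDP lower bounds have appeared recently [12, 16, 21]. Lemmas 4.3 and 4.4 belong to this line of work, and we claim no priority for them as lower-bound tools. We prove them in full and use them in the opposite direction, to construct LPs.

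## 3. Proposed Constructions

The first construction collects directions in which $K$ is long. It accepts a direction only if it is weakly correlated with those already collected. The integer $d\ge1$ controls the size of the output, and $\Gamma$ is defined in Lemma 4.4.

> **Algorithm 1 (average-case approximation).**
> 1. Initialize $\mathcal U$ with the $m$ coordinate vectors.
> 2. For each $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge m^{-1/2}$, repeat the following while possible: add to $\mathcal U$ a unit vector $z$ with $h_K(z)>2\Gamma w(K)\sqrt\theta$ and $|\langle z,u\rangle|\le\theta$ for all $u\in\mathcal U$.
> 3. Return $P_0=\operatorname{conv}(\pm\,\mathcal U)$.

The second construction treats the set (2.1) by collecting second order cone constraints on $|\Delta v|$. The matrix $W$ is defined in Lemma 4.7, and $\gamma=\sqrt2\,(mN)^{1/6}$.

> **Algorithm 2 (worst-case approximation).**
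> 1. Initialize $\mathcal V$ with an orthonormal eigenbasis of $W$.
> 2. While some $\Delta\in V$ has $\|\Delta\|=1$ and $|\Delta v|<1/\gamma$ for all $v\in\mathcal V$, add to $\mathcal V$ a unit eigenvector of $\Delta$ with eigenvalue $\pm1$.
> 3. Return $\widehat K=\{\Delta\in V:\ |\Delta v|\le1/\gamma\text{ for all }v\in\mathcal V\}$.

In both cases the stopping rule yields the approximation guarantee. The main task is to show that few vectors are added.

## 4. Approximation Guarantees

Sections 4.1 and 4.2 use the following assumption.

**Assumption 4.1.** The set $K\subset\mathbb R^m$ is compact, contains $0$, and has a lift of order $N$.

The condition $0\in K$ can be arranged by a translation, which does not change $w(K)$. Linear images of $K$ have lifts of the same order, so the results also cover Gaussian costs with any covariance.

### 4.1. Outer approximation

The proof has three steps.

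1. Factor the slack of $K$ and replace one factor by a PSD-valued polynomial.
2. Deduce that $K$ cannot be long in many weakly correlated directions.
3. Bound the size and the width of the output of Algorithm 1.

**Step 1.** The first lemma is the usual factorization of a lift [10], with a normalization in the spirit of [8].

**Lemma 4.2.** *For any $a_1,\dots,a_s\in K$ there are matrices $X_j\in\mathcal S_N^+$ with $\operatorname{Tr}X_j\le N$, a point $\bar a\in K$, and a measurable map $S:\mathbb R^m\to\mathcal S_N^+$ such that*

$$\operatorname{Tr}(S(y)X_j)=h_K(y)-\langle y,a_j\rangle,\qquad \operatorname{Tr}S(y)=h_K(y)-\langle y,\bar a\rangle. \tag{4.1}$$

*Proof.* See Appendix A.1. ∎

**Lemma 4.3.** *Let $S:\mathbb R^m\to\mathcal S_N^+$ be measurable and of at most linear growth. For an integer $d\ge1$, put*

$$J=\lceil3\log_2(4N)\rceil,\qquad \tau=\frac{2^{-11J/d}}{4e\sqrt{3J}} .$$

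*There is a matrix polynomial $Q$ of degree at most $2d$, with $Q(y)\succeq0$ for all $y$, such that*

$$\|T_\tau S-Q\|_2\le\|\operatorname{Tr}S\|_4/N .$$

*Proof.* See Appendix A.2. ∎

**Step 2.** We test $Q$ against truncated Gaussian likelihood ratios, as in [4, 13].

**Lemma 4.4.** *There is a number $\Gamma\lesssim N^{33/d}\sqrt{\log2N}$, depending only on $N$ and $d$, such that all $z_1,\dots,z_s\in\mathbb R^m$ satisfy*

$$\frac1s\sum_jh_K(z_j)\le\Gamma\,w(K)\Big(\frac1{s^2}\sum_{i,j}\langle z_i,z_j\rangle^{2d}\Big)^{1/(4d)}. \tag{4.2}$$

*Proof.* By homogeneity, assume that the quantity in parentheses equals $1$. Choose $a_j\in K$ with $\langle z_j,a_j\rangle=h_K(z_j)$, and apply Lemmas 4.2 and 4.3. Define

$$\psi_j=\sum_{|\alpha|\le2d}\frac{z_j^\alpha}{\sqrt{\alpha!}}H_\alpha,\qquad \psi=\frac1s\sum_j\psi_j,\qquad \Psi=\frac1s\sum_j\psi_jX_j .$$

Since $\mathbb E\,H_\alpha(g+z)=z^\alpha/\sqrt{\alpha!}$, every polynomial $q$ of degree at most $2d$ satisfies

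$$\mathbb E[\psi_j(g)q(g)]=\mathbb E\,q(g+z_j). \tag{4.3}$$

Moreover $\mathbb E[\psi_i\psi_j]=\sum_{k\le2d}\langle z_i,z_j\rangle^k/k!$. By Hölder's inequality, $s^{-2}\sum_{i,j}|\mathbb E[\psi_i\psi_j]|\le e$. As $0\le\operatorname{Tr}(X_iX_j)\le N^2$, we obtain $\|\psi\|_2\le\sqrt e$ and $\|\Psi\|_2\le\sqrt e\,N$.

By (4.3), $\mathbb E\operatorname{Tr}(Q\Psi)=s^{-1}\sum_j\mathbb E\operatorname{Tr}(Q(g+z_j)X_j)\ge0$. Replacing $Q$ by $T_\tau S$ and using (4.1) and (4.3) gives

$$0\le\mathbb E\operatorname{Tr}(\Psi\,T_\tau S)+\sqrt e\,\|\operatorname{Tr}S\|_4=\mathbb E[\psi\,T_\tau h_K]-\frac\tau s\sum_j\langle z_j,a_j\rangle+\sqrt e\,\|\operatorname{Tr}S\|_4 .$$

Now $\operatorname{Tr}S=h_{K-\bar a}$, and both $K$ and $K-\bar a$ contain $0$. Therefore (G1) yields

$$\frac\tau s\sum_jh_K(z_j)\le\sqrt e\,\big(\|h_K\|_2+\|h_{K-\bar a}\|_4\big)\lesssim w(K).$$

Finally, $2^J\le128N^3$, so $1/\tau\lesssim N^{33/d}\sqrt{\log2N}$. ∎

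**Step 3.** For a sufficiently large absolute constant $c_0$, set

$$\rho=c_0\,N^{33/d}\sqrt{d\log(2N)\log(2m)}\;m^{1/4}. \tag{4.4}$$

**Theorem 4.5.** *Algorithm 1 returns a polytope $P_0$ with at most $6m^d$ vertices and $w(P_0)\lesssim\sqrt{d\log2m}$, such that*

$$h_K(z)^2\le8\,\Gamma^2w(K)^2\,|z|\,h_{P_0}(z)\qquad\text{for all }z. \tag{4.5}$$

*Consequently:*

*(a) The polytope $P=3\Gamma w(K)m^{1/4}P_0$ contains $K$, and $w(P)\le\rho\,w(K)$.*

*(b) For every $\epsilon>0$, $\ K\subset\epsilon\mathbb B+\big(2\Gamma^2w(K)^2/\epsilon\big)P_0$.*

*Proof.* Suppose that $s\ge1$ vectors are added at level $\theta$. Their pairwise correlations are at most $\theta$ in absolute value, so (4.2) gives

$$2\sqrt\theta<(1/s+\theta^{2d})^{1/(4d)}.$$

Hence $s<\theta^{-2d}$. Summing over the levels, $|\mathcal U|\le m+\frac43m^d\le3m^d$. The width bound is the standard estimate for the maximum of $6m^d$ standard Gaussian variables.

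Let $z$ be a unit vector and $\phi=h_{P_0}(z)$. The coordinate vectors ensure that $m^{-1/2}\le\phi\le1$. Choose the level $\theta$ with $\phi\le\theta<2\phi$. The vector $z$ was not eligible when that level ended, so

$$h_K(z)\le2\Gamma w(K)\sqrt\theta\le\sqrt8\,\Gamma w(K)\sqrt\phi .$$

This is (4.5). Part (a) follows from $\sqrt\phi\le m^{1/4}\phi$. Part (b) follows from (4.5) and the arithmetic–geometric mean inequality. ∎

If $N\le m^A$, a constant $d=\lceil34A/\zeta\rceil$ gives polynomial size and $\rho=O(m^{1/4+\zeta})$. For arbitrary $N$, the choice $d=\lceil\log2N\rceil$ gives size $6m^{O(\log2N)}$ and

$$\rho\lesssim m^{1/4}\log(2N)\sqrt{\log2m}.$$

With this choice, part (b) shows that the dimension enters only through logarithms once a Euclidean error is allowed. An SDP of width $w$ lies within distance $\epsilon$ of an LP of width $w^2/\epsilon$, up to polylogarithmic factors.

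### 4.2. Inner approximation

Polarity turns Theorem 4.5 into a statement about restrictions, which return feasible points as DD and SDD programs do.

**Theorem 4.6.** *Suppose in addition that $0$ is interior to $K$.*

*(a) Some polytope $P\subset K$ with at most $6m^d$ facets satisfies $\ell(P)\le\rho\,\ell(K)$.*

*(b) There are polytopes $P_{\rm in}\subset K\subset P_{\rm out}$, with at most $6m^d$ facets and vertices respectively, such that*

$$\frac{\operatorname{vrad}K}{\operatorname{vrad}P_{\rm in}}\lesssim\rho\log2m,\qquad \frac{\operatorname{vrad}P_{\rm out}}{\operatorname{vrad}K}\lesssim\rho\log2m .$$

*(c) If $K=-K$, some polytope $P\subset K$ with at most $6m^d$ facets satisfies $w(K)\lesssim\rho\log(2m)\,w(P)$.*

*Proof.* See Appendix B. ∎

### 4.3. A guarantee in every direction

Let $V$ be any $m$-dimensional space of symmetric $N\times N$ matrices. We first choose a basis by Lewis's determinant maximization. A smoothed matrix version of this device underlies the barrier in [20].

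**Lemma 4.7.** *There are $W\succeq0$ with $\operatorname{Tr}W=1$ and a basis $B_1,\dots,B_m$ of $V$, orthonormal for the inner product $\operatorname{Tr}((W+I/N)AB)$, such that $\sum_iB_i^2\preceq mI$.*

*Proof.* Among unit-trace PSD matrices, let $W$ maximize the Gram determinant of a fixed basis of $V$ in this inner product. Take any orthonormal basis $B_i$. For a unit vector $v$, the derivative of the log-determinant in the direction $vv^T-W$ is nonpositive. Thus $\sum_iv^TB_i^2v\le\sum_i\operatorname{Tr}(WB_i^2)\le m$. ∎

**Theorem 4.8.** *Algorithm 2 stops with $|\mathcal V|\le N+2N(mN)^{1/3}$, and*

$$\widehat K\subset K_V\subset\sqrt2\,(mN)^{1/6}\,\widehat K .$$

*Proof.* At termination, every $\Delta\in V$ satisfies $\|\Delta\|/\gamma\le\max_{v\in\mathcal V}|\Delta v|\le\|\Delta\|$. This gives the inclusions. It remains to bound the number of added vectors $u_1,\dots,u_s$.

Suppose that $u_j$ comes from $\Delta=\sum_iz_iB_i$. For $k<j$,

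$$|\langle u_j,u_k\rangle|=|\langle u_j,\Delta u_k\rangle|<1/\gamma. \tag{4.6}$$

Since $\mathcal V$ contains an eigenbasis of $W$, we have $|z|^2=\operatorname{Tr}((W+I/N)\Delta^2)<2/\gamma^2$. Also $|\sum_iz_i\,u_j^TB_iu_j|=1$. The Cauchy–Schwarz inequality then gives

$$\sum_i(u_j^TB_iu_j)^2>\gamma^2/2. \tag{4.7}$$

Let $D=s^{-1}\sum_ju_ju_j^T$, with negative powers taken on its range. Define

$$E_i=B_iD^{1/4},\qquad Y_j=u_j(D^{-1/4}u_j)^T .$$

In the Frobenius inner product, $\langle E_i,Y_j\rangle=u_j^TB_iu_j$. Applying Cauchy–Schwarz to $\sum_iE_i\otimes E_i$ and $\sum_jY_j\otimes Y_j$, and using (4.7), gives

$$\Big(\frac{s\gamma^2}2\Big)^2\le\Big(\sum_{i,l}\langle E_i,E_l\rangle^2\Big)\Big(\sum_{j,k}\langle Y_j,Y_k\rangle^2\Big). \tag{4.8}$$

We bound the two factors. Orthonormality implies $\|\sum_lz_lB_l\|_F^2\le N|z|^2$ for every $z$. By duality, $\sum_l\langle Y,B_l\rangle^2\le N\|Y\|_F^2$ for every matrix $Y$. Since $\langle E_i,E_l\rangle=\langle B_iD^{1/2},B_l\rangle$, the first factor is at most

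$$N\sum_i\|B_iD^{1/2}\|_F^2=N\operatorname{Tr}\Big(D\sum_iB_i^2\Big)\le Nm .$$

For the second factor, $\langle Y_j,Y_k\rangle=\langle u_j,u_k\rangle\langle u_j,D^{-1/2}u_k\rangle$. The terms with $j=k$ contribute at most $\sum_j|D^{-1/2}u_j|^2\le sN$. By (4.6), the others contribute at most

$$\gamma^{-2}\sum_{j,k}\langle u_j,D^{-1/2}u_k\rangle^2=\gamma^{-2}s^2\operatorname{Tr}D=\gamma^{-2}s^2 .$$

Substituting $Nm=\gamma^6/8$ in (4.8) yields $s^2\gamma^4/4\le sN\gamma^6/8+s^2\gamma^4/8$. Hence $s\le N\gamma^2=2N(mN)^{1/3}$. ∎

The polyhedral approximation of second order cones in [6] converts $\widehat K$ into an LP of polynomial size, at the cost of a further factor $2$.

## 5. Illustrative Examples

The first example shows that the exponent $1/4$ is optimal. Let $n\ge2$ and $m=\binom n2$. Let $\Delta(y)$ be the symmetric $n\times n$ matrix with zero diagonal and off-diagonal entries $y_{ij}$, and set

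$$L=\{y:\|\Delta(y)\|\le1\},\qquad K=L^\circ .$$

Both sets have lifts of order at most $2n+1$.

**Proposition 5.1.** *Let $P\supset K$ be a polytope with $s$ vertices, and let $P'\subset L$ be a full-dimensional polytope with $s$ facets. Each of the ratios*

$$\frac{w(P)}{w(K)},\qquad\frac{\operatorname{vrad}P}{\operatorname{vrad}K},\qquad\frac{\operatorname{vrad}L}{\operatorname{vrad}P'}$$

*is $\gtrsim m^{1/4}/\log2s$. So is $\ell(P')/\ell(L)$ when $0$ is interior to $P'$.*

*Proof.* See Appendix C. ∎

For Gaussian width, the result of [19] quoted in Section 2.2 shows that auxiliary variables and second order cones cannot lower the exponent either.

Table 1 evaluates the guarantees on three standard families. The dual feasible sets are made compact by bounding the cost. The worst-case column refers to the two-sided steps (2.1) from any strictly feasible point.

| Feasible set | Dimension | Ellipsoidal factor | Worst case | Average |
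|---|---|---|---|---|
| Dual MaxCut SDP | $m=N$ | $N^{1/2}$ | $N^{1/3}$ | $N^{1/4+\zeta}$ |
| Dual Lovász theta SDP, $N^{3/2}$ edges | $m\approx N^{3/2}$ | $N^{1/2}$ | $N^{5/12}$ | $N^{3/8+\zeta}$ |
| Compact sum-of-squares relaxation of fixed level | $N=m^{O(1)}$ | $m^{1/2}$ | – | $m^{1/4+\zeta}$ |

*Table 1. Guaranteed factors for formulations of polynomial size, up to constants and logarithms.*

## 6. Discussion

Theorems 4.5 and 4.6 depend on the order of the lift only through $N^{33/d}\sqrt{\log 2N}$. Thus additional variables, or a higher fixed level of a hierarchy, cannot raise the average advantage of an SDP over LPs beyond $m^{1/4+\zeta}$. Theorem 4.8 is never worse than the SDD guarantee by more than a constant. It improves polynomially on both $\sqrt N$ and $\sqrt m$ when $N^{1/2+\zeta}\le m\le N^{2-\zeta}$.

The results have three limitations.

1. They concern the existence of small formulations. The searches in Algorithms 1 and 2 are nonconvex, and we claim neither an efficient construction nor a faster SDP solver.
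2. Averaging cannot be removed from Theorem 4.5. The unit-trace PSD matrices already force a worst-case factor of nearly $m^{1/2}$ [9, 19].
3. For the symmetric sets (2.1), the worst-case exponent is not determined. The upper bound $(mN)^{1/6}$ meets the lower bound $m^{1/4}$ of Proposition 5.1 only when $m$ is of order $N^2$.

## 7. Conclusion

We have shown that LPs of polynomial size approximate every compact, polynomial-size SDP feasible set within $m^{1/4+\zeta}$ on average, and that the exponent is optimal. We have also shown that the set of two-sided feasible steps, which the DD and SDD programs of [18] approximate within ellipsoidal factors, admits a polynomially better SOCP approximation over a wide range of dimensions.

Two questions remain. One is whether $m^{1/4}$ also holds in every direction for the sets (2.1). The other is whether these formulations can be computed efficiently for structured problems and used within an iterative method.

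## Appendix A. Proofs of Section 4.1

### A.1. Lemma 4.2

Let $\mathcal L$ be the affine space defined by the equations in (1.1). By restricting to the sum of the ranges of the feasible matrices, we may assume that some feasible matrix is positive definite. SDP duality then provides, for each $y$, a matrix $S\succeq0$ with

$$\operatorname{Tr}(SX)=h_K(y)-\langle y,\pi(X)\rangle\qquad\text{for all }X\in\mathcal L. \tag{A.1}$$

Choose feasible $X_j$ with $\pi(X_j)=a_j$, and compress all matrices to the sum of the ranges of the $X_j$. Let $\bar X$ maximize the determinant over their convex hull, and let $\bar a$ be the corresponding convex combination of the $a_j$. Apply the congruences

$$X\mapsto\bar X^{-1/2}X\bar X^{-1/2},\qquad S\mapsto\bar X^{1/2}S\bar X^{1/2}.$$

Now $\bar X=I$, and first-order optimality gives $\operatorname{Tr}X_j\le\operatorname{Tr}I\le N$. Equation (A.1) gives (4.1).

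Among the PSD solutions of (4.1), let $S(y)$ be the one of least Frobenius norm. This choice is semialgebraic, hence measurable. Padding with zeros restores the order $N$. ∎

### A.2. Lemma 4.3

A *factor* of $S$ is a square-integrable function $R$ with $RR^T=S$ almost everywhere, whose values are Hilbert–Schmidt matrices with $N$ rows and at most countably many columns. Define

$$G_R(x)=\sum_kx^k\|R_k\|_2^2\in[0,\infty],\qquad x\ge0.$$

Then $G_R(1)=\mathbb E\operatorname{Tr}S$, which we call the *mass* of $S$. Concatenating factors gives a factor of the sum, and adds the functions $G$. Two auxiliary results are needed.

**Lemma A.1.** *Let $R$ be a factor of $S$ and let $0\le p\le1$. Then $T_{\sqrt{1-p}}\,S=\sum_{j\ge0}R^{(j)}R^{(j)T}$, where*

$$\sum_j\xi^jG_{R^{(j)}}(x)=G_R\big((1-p)x+p\xi\big),\qquad x,\xi\ge0. \tag{A.2}$$

*In particular, $T_\nu S$ has a factor with generating function $G_R(1+\nu^2(x-1))$.*

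*Proof.* Expand $R(\sqrt{1-p}\,y+\sqrt p\,g)=\sum_\alpha R^\alpha(y)H_\alpha(g)$, and let $R^{(j)}$ concatenate the $R^\alpha$ with $|\alpha|=j$. Parseval's identity in $g$ gives the first claim. The Hermite addition formula reads

$$H_\beta(\sqrt{1-p}\,y+\sqrt p\,g)=\sum_{\alpha\le\beta}\Big[\tbinom\beta\alpha(1-p)^{|\beta-\alpha|}p^{|\alpha|}\Big]^{1/2}H_{\beta-\alpha}(y)H_\alpha(g).$$

Distinct pairs $(\beta,\alpha)$ give orthogonal terms, so the binomial theorem yields (A.2). The last claim is the case $\xi=1$, $p=1-\nu^2$. ∎

**Lemma A.2.** *Let $S$ be measurable and of at most linear growth, with $S\succeq\delta I$ for some $\delta>0$. Suppose that $\|\operatorname{Tr}S\|_2\le2$ and that $S$ has mass $\mu$. For every $t>0$ there is $u\in[t/2,t]$ such that $R=(T_{e^{-u}}S)^{1/2}$ satisfies*

$$G_R'(1)\le\frac\mu t\log\frac{4N}{\mu^2}.$$

*Proof.* Put $S_u=T_{e^{-u}}S$ and $\mathcal H(u)=\mathbb E\operatorname{Tr}(S_u\log S_u)$. With $f=\operatorname{Tr}S_u$, Jensen's inequality gives

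$$\mu\log(\mu/N)\le\mathcal H(u)\le\mathbb E[f\log f]\le\mu\log(\mathbb Ef^2/\mu)\le\mu\log(4/\mu).$$

For $u>0$, the function $S_u$ is smooth, its derivatives grow at most polynomially, and $S_u\succeq\delta I$. We may therefore differentiate under the expectation and integrate by parts. In an eigenbasis of $S_u(g)$, with eigenvalues $\lambda_a$, this gives

$$-\mathcal H'(u)=\mathbb E\sum_{i,a,b}(\partial_iS_u)_{ab}^2\,\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b},$$

where the quotient means $1/\lambda_a$ if $\lambda_a=\lambda_b$. Differentiating $R^2=S_u$ and using (2.2) gives

$$G_R'(1)=\mathbb E\sum_{i,a,b}\frac{(\partial_iS_u)_{ab}^2}{(\sqrt{\lambda_a}+\sqrt{\lambda_b})^2}.$$

The logarithmic mean is at most the arithmetic mean, so $G_R'(1)\le-\mathcal H'(u)/2$. The mean value theorem on $[t/2,t]$ completes the proof. ∎

*Proof of Lemma 4.3.* By scaling, assume that $\|\operatorname{Tr}S\|_4=1$. Put $\epsilon=2^{-J}$ and $t=1/(2J)$. Note that $J\ge6$ and $\epsilon\le(4N)^{-3}$.

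**Halving the remainder.** Starting from $S^{[0]}=S$, we construct PSD-valued functions $Z^{[l]}$ and $S^{[l+1]}$, for $0\le l<J$, such that

$$T_{e^{-2t}}S^{[l]}+\frac\epsilon NI=Z^{[l]}+S^{[l+1]}. \tag{A.3}$$

By induction, (A.3) implies that $S^{[l]}$ has at most linear growth and that $\|\operatorname{Tr}S^{[l]}\|_4\le1+l\epsilon$.

Let $\widehat S=S^{[l]}+(\epsilon/N)I$. Then $\|\operatorname{Tr}\widehat S\|_4\le2$, and the mass $\mu$ of $\widehat S$ lies in $[\epsilon,2]$. Lemma A.2 gives $u\in[t/2,t]$ and a factor $R$ of $T_{e^{-u}}\widehat S$ with $G_R'(1)\le3J\mu/t$.

Apply Lemma A.1 to $R$ with $p=1-e^{-2(2t-u)}$, which lies in $[t,3t]$. This decomposes the left side of (A.3). Define

$$Z^{[l]}=\sum_{j<18J}R^{(j)}R^{(j)T},\qquad S^{[l+1]}=\sum_{j\ge18J}R^{(j)}R^{(j)T}.$$

Comparing first moments in (A.2) at $x=1$ gives

$$\sum_jj\|R^{(j)}\|_2^2=p\,G_R'(1)\le9J\mu .$$

Thus $S^{[l+1]}$ has mass at most $\mu/2$. By induction, $S^{[J]}$ has mass at most $2^{-J}+\epsilon=2\epsilon$.

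Next take $x=1+t/2$ and $\xi=1/2$ in (A.2). Since $(1-p)x+p/2\le1$, the function $Z^{[l]}$ has a factor with

$$G(1+t/2)\le2^{18J}\mu\le2^{18J+1}.$$

**Collecting the pieces.** Telescoping (A.3) yields

$$T_{1/e}S+\frac{J\epsilon}NI=Z+S^{[J]},\qquad Z=\sum_{l<J}T_{e^{-2t(J-1-l)}}Z^{[l]}. \tag{A.4}$$

By Lemma A.1, further noise does not increase $G(x)$ for $x\ge1$. Hence $Z$ has a factor with $G(1+t/2)\le J2^{18J+1}\le2^{20J}$. Equation (A.4) also shows that $\|\operatorname{Tr}Z\|_2\le2$.

**Truncating.** Put

$$q=\tfrac12\,2^{-11J/d},\qquad\lambda=3/q^2,\qquad\nu=\frac1{2\sqrt{J\lambda}} .$$

Then $\tau=\nu/e$ and $\nu^2(\lambda-1)\le t/2$. By Lemma A.1, $T_\nu Z$ has a factor $R$ with $G_R(\lambda)\le2^{20J}$. By (2.2), $\|R_k\|_4\le2^{10J}q^k$, and therefore

$$\|R_{>d}\|_4\le2^{10J}q^d\le\epsilon .$$

Define $Q=R_{\le d}R_{\le d}^T$. This is a PSD-valued polynomial of degree at most $2d$. Since $\|R\|_4^2=\|\operatorname{Tr}T_\nu Z\|_2\le2$,

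$$\|T_\nu Z-Q\|_2\le\epsilon\,(2\|R\|_4+\epsilon)\le4\epsilon .$$

The remainder is controlled by Hölder's inequality:

$$\|T_\nu S^{[J]}\|_2\le\|\operatorname{Tr}S^{[J]}\|_1^{1/3}\,\|\operatorname{Tr}S^{[J]}\|_4^{2/3}\le2\epsilon^{1/3}.$$

Applying $T_\nu$ to (A.4), we conclude that

$$\|T_\tau S-Q\|_2\le(J+4)\epsilon+2\epsilon^{1/3}\le3\epsilon^{1/3}\le1/N. \qquad∎$$

## Appendix B. Proof of Theorem 4.6

**Part (a).** By (A.1), $y\in K^\circ$ if and only if some $S\succeq0$ and $t\ge0$ satisfy

$$\operatorname{Tr}(SX)+t=1-\langle y,\pi(X)\rangle\qquad\text{for all }X\in\mathcal L.$$

Since $\pi(\mathcal L)=\mathbb R^m$, this identity confines $(S,t)$ to an affine space and determines $y$ as an affine function on it. So $K^\circ$ has a lift of order $N+1$. Apply Theorem 4.5(a) to $K^\circ$ and take the polar of the resulting polytope. The constant $c_0$ in (4.4) absorbs the change from $N$ to $N+1$.

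**Part (b).** Volume ratios are affine invariants, so we may change coordinates freely. For the inner polytope, use (G3) to translate $K$ so that $L=K\cap(-K)$ satisfies $\operatorname{vrad}K\le2\operatorname{vrad}L$. Put $L$ in the position (G4). Part (a) gives $P_{\rm in}\subset K$ with $\ell(P_{\rm in})\le\rho\,\ell(K)\le\rho\,\ell(L)$. By (G2),

$$\frac{\operatorname{vrad}L}{\operatorname{vrad}P_{\rm in}}\le\frac{w(L)\,\ell(P_{\rm in})}{\kappa_m^2}\lesssim\rho\log2m .$$

For the outer polytope, put $L=K-K$ in the position (G4). Theorem 4.5 gives $P_{\rm out}\supset K$ with $w(P_{\rm out})\le\rho\,w(L)$. By (G2),

$$\frac{\operatorname{vrad}P_{\rm out}}{\operatorname{vrad}L}\le\frac{w(P_{\rm out})\,\ell(L)}{\kappa_m^2}\lesssim\rho\log2m .$$

Finally, $\operatorname{vrad}L\le4\operatorname{vrad}K$ by (G3).

**Part (c).** Let $a(y)\in K$ be a measurable maximizer of $\langle y,\cdot\rangle$, and put $A=\mathbb E[a(g)g^T]$. Then $\operatorname{Tr}A=w(K)$, and (G5) gives $\mathbb E\|Ag\|_K\lesssim\log2m$. After adding a small positive multiple of $I$, we may assume that $A$ is invertible, with $\operatorname{Tr}A\ge w(K)$ and the same bound.

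Part (a), applied to $A^{-1}K$, gives $P'\subset A^{-1}K$ with $\ell(P')\lesssim\rho\log2m$. For $P=AP'\subset K$, Cauchy–Schwarz and (G1) yield

$$w(K)\le\mathbb E\langle g,Ag\rangle\le\mathbb E\big[h_P(g)\,\|g\|_{P'}\big]\lesssim w(P)\,\ell(P'). \qquad∎$$

## Appendix C. Proof of Proposition 5.1

The standard bound for Gaussian symmetric matrices gives $w(K)=\ell(L)=\mathbb E\|\Delta(g)\|\lesssim m^{1/4}$. By (G2),

$$\operatorname{vrad}K\lesssim m^{-1/4},\qquad\operatorname{vrad}L\gtrsim m^{1/4}.$$

We claim that every symmetric polytope $P_1\supset K$ with at most $2s$ vertices satisfies

$$\operatorname{vrad}P_1\gtrsim1/\log2s. \tag{C.1}$$

As in [9], the argument uses hypercontractivity of quadratic forms on the cube.

Let $x$ be uniform on $\{\pm1\}^n$ and put $\xi=(x_ix_j)_{i<j}$. Then $\mathbb E\,\xi\xi^T=I$. Also $2\xi/n\in K$, because $\langle y,\xi\rangle=\frac12x^T\Delta(y)x$.

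John's theorem gives a centered ellipsoid $\mathcal E$ with $m^{-1/2}\mathcal E\subset P_1\subset\mathcal E$. Let $r_1\le\dots\le r_m$ be its semiaxes, and let $\Pi_j$ project onto the first $j$ axes. Since $2\xi/n\in P_1$,

$$\frac2n|\Pi_j\xi|^2\le\max_v\,\langle\Pi_jv,\xi\rangle,$$

where $v$ ranges over the vertices of $P_1$, and $|\Pi_jv|\le r_j$.

Bonami's inequality [15] gives $(\mathbb E|\langle b,\xi\rangle|^q)^{1/q}\le q|b|$ for all $b$ and all $q\ge2$. Taking expectations with $q=2+\log2s$ yields $j/n\lesssim r_j\log2s$. Therefore

$$\operatorname{vrad}P_1\ge m^{-1/2}\Big(\prod_jr_j\Big)^{1/m}\gtrsim\frac{\sqrt m}{n\log2s},$$

which proves (C.1).

For $P\supset K$, apply (C.1) to $\operatorname{conv}(P\cup-P)\subset P-P$. By (G3) and (G2),

$$\operatorname{vrad}P\gtrsim1/\log2s,\qquad w(P)\gtrsim\sqrt m/\log2s .$$

This proves the first two bounds. Taking $P=(P')^\circ$ proves the bound on $\ell(P')/\ell(L)$.

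Finally, choose $x$ for $P'$ as in (G3), and let $P_2=(P'-x)\cap(x-P')$. This symmetric polytope has at most $2s$ facets and lies in $\frac12(P'-P')\subset L$. The Blaschke–Santaló inequality and (C.1) give

$$\operatorname{vrad}P'\le2\operatorname{vrad}P_2\le2/\operatorname{vrad}P_2^\circ\lesssim\log2s,$$

which proves the remaining bound. ∎
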